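# Time-outs and the Limits of Distributed Wardrop Equilibration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The routing scheme of Borkar and Kumar learns from packet delays truncated at a time-out. We show that no redesign of the update law can turn such measurements into a general guarantee on the true mean delay, as long as the sources run a common program with private randomness and no identities.

In our example, $n$ sources each choose between a fast and a slow relay into one first-in first-out channel with an unlimited buffer. The Wardrop equilibrium is stable, while routing by coin tosses overloads the channel. For large $n$, every finite time-out and every rule of the above kind, the mean delay at time $t$ grows at least like $t^{1-\gamma}$, where $\gamma=e^{-nI+O(\ln n)}$ and $I$ is an explicit constant. An algorithm attains this with the same $I$. Two sources already force unbounded mean delay if the slow relays are slow enough.

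If the sources have identities and pool their observations, the least possible peak mean delay is $\exp(e^{nI+O(\ln n)})$ for any fixed time-out. Without time-outs it is $O(n^6)$, with no coordination. The unboundedness also occurs in certain feedforward wireline networks whose equilibrium load is arbitrarily small.

**Keywords:** Adaptive routing, Wardrop equilibrium, time-outs, congestion collapse, learning in queues, lower bounds.

# 1 Introduction

We determine how well any routing algorithm can perform in a simple wireless network when its only feedback consists of acknowledgments that arrive before a time-out. The network has a single Wardrop equilibrium with finite delays, and each packet has a route that is better whatever the other packets do. Our main result is that, nevertheless, no distributed algorithm keeps the mean delay bounded.

The question comes from the work of Borkar and Kumar [3]. Their nodes exchange no messages other than acknowledgments, and routing is the only control. A packet that is not acknowledged within $N$ time units is assigned the delay $N$, and the convergence theorem concerns these truncated delays. The authors expect truncation to matter little when $N$ is large and long delays are rare. For the remaining situations they call for a separate mechanism to take over from their scheme. It is natural to ask whether a large $N$, a better update law or such a mechanism could give a guarantee for the true delays.

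We answer this for mechanisms that use the same measurements and the same control. In the network of Section 2, the mean delay behaves as follows when the number $n$ of sources is large. Here $I$ is the constant $I(\theta)$ defined in (1).

**i)** *Distributed rules*, in which all sources run one program with independent random seeds, have mean delay at least of order $t^{1-\gamma}$, with $\gamma=e^{-nI+O(\ln n)}$, for every finite $N$. A rule that reaches the equilibrium almost surely attains this form of bound (Theorems 5.1 and 6.1).

**ii)** *Coordinated rules*, which may use identities and the observations of all sources, can keep the mean delay bounded. For fixed $N$, the best bound is $\exp(e^{nI+O(\ln n)})$ (Theorems 5.2 and 6.1).

**iii)** *Without time-outs*, a distributed rule keeps the mean delay of order at most $n^6$ (Theorem 7.1).

The lower bounds apply whenever routing by fair coins puts a load greater than one on the channel. When that load is less than one, coin tossing itself has bounded mean delay. Thus, with many sources and bounded mean delay as the criterion, distributed adaptation adds no capacity.

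We also show that the scheme of [3] never recovers with positive probability (Theorem 4.1), that two sources can suffice for impossibility (Theorem 4.2), and that the lower bound extends to wireline networks (Theorem 8.1).

The closest quantitative work concerns learning unknown service rates in queues [12]. Freund, Lykouris and Weng [6] prove that the peak time-averaged excess queue length is of order $K/\varepsilon$, up to a logarithm, for one queue with $K$ servers and capacity slack $\varepsilon$. They extend the upper bound to networks. Decentralized learning is stable given spare capacity [7]. It is stable at all feasible loads given identities and shared randomness [13], and polynomial queue bounds are available [5]. In those models the outcome of each service attempt is observed. Here congestion removes the feedback, and the cost of learning becomes doubly exponential or infinite at a fixed capacity slack.

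Congestion collapse and the failure of particular time-out rules are classical [9], [10]. An impossibility theorem for a whole class of protocols is known for backoff on a collision channel [8]. Our channel has no collisions, and its users need only learn one bit each. We know of no earlier bounds like i) or ii) for routing.

The proofs rest on the following picture. Once the backlog exceeds $N$, the sources learn nothing. Feedback returns only when their cumulative choices become well correlated with the fast routes. A cumulative average can take only of order $\ln t$ essentially different values by time $t$, and each attempt succeeds with probability about $e^{-nI}$. A coordinator can avoid repeating failed attempts. We show that identical independent sources essentially cannot, by an inequality for sums of independent random vectors (Lemma 5.1).

That inequality plays the role that Šidák's inequality [14] plays for Gaussian vectors. Its proof borrows the freezing of endangered constraints from Beck [2], and it is similar in spirit to the bounds for independent set families in [11]. The geometrically growing phases of our algorithms are familiar from the search for a fleeing target [1], [4].

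Section 2 describes the model and Section 3 contains preliminaries. Section 4 treats the scheme of [3] and the case of two sources. Sections 5 and 6 give the matching bounds, Section 7 removes the time-out, and Section 8 treats wireline networks.

# 2 The model of the system

There are $n$ sources. Each has two ports, labelled $+1$ and $-1$, leading to two relays. All relays share one channel to the destination. We assume the following.

**(A1)** Packets reach the sources in independent Poisson streams of rate $1/n$. Each packet is forwarded on arrival through one of the two ports.

**(A2)** The channel is initially empty, has an unlimited buffer, and serves packets in first-in first-out (FIFO) order. Port $\omega_i$ of source $i$ is *fast* and the other is *slow*. Transmission times are independent and exponential, with mean $\rho_0$ for a fast port and $\rho_1$ for a slow one.

**(A3)** $0<\rho_0<1<\bar\rho$, where $\bar\rho=(\rho_0+\rho_1)/2$.

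**(A4)** If a packet is delivered within $N$ time units, its source receives an immediate acknowledgment. Otherwise the source learns only that the packet timed out. Except in Section 7, $0<N<\infty$.

**(A5)** The *wiring* $\omega\in\{-1,1\}^n$ is uniformly distributed and unknown to the sources.

Our algorithms work for every fixed wiring. Since there are finitely many wirings, a mean delay that is unbounded under (A5) is also unbounded for some fixed wiring.

A *distributed rule* is a measurable map that chooses a port from the time, the source's own history and a private random seed. All sources use the same map, and their seeds are i.i.d. A *coordinated rule* may also use the index of the source, the histories of all sources and a common seed. Both kinds may depend on $n,N,\rho_0,\rho_1$, and neither is limited in memory or computation.

Let $W(t)$ be the unfinished work in the channel, taken right continuous. A packet sent at time $t$ has delay $W(t)$, and we measure performance by $EW(t)$.

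Under fixed routing probabilities with load below one, the two ports have the same mean waiting time, so the fast port has the smaller delay. The only Wardrop equilibrium with finite delays therefore uses fast ports alone. Its load is $\rho_0$, which may be arbitrarily small. Under a load above one, the truncated delay tends to $N$ on every route. Every overloading choice of probabilities is thus an equilibrium for the truncated delays.

Put

$$h=\frac{\rho_1-\rho_0}{2},\qquad \theta=\frac{\bar\rho-1}{h}\in(0,1),\qquad I(u)=\frac{1+u}{2}\ln(1+u)+\frac{1-u}{2}\ln(1-u). \tag{1}$$

The load equals one when the fraction of fast packets exceeds the fraction of slow ones by $\theta$. We shall use the identity $I(u)=\sup_{\lambda\ge0}(\lambda u-\ln\cosh\lambda)$ for $0\le u<1$.

Until Section 8, $C$ and $c$ denote positive constants that depend only on $\rho_0,\rho_1$ and may change from line to line.

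# 3 Preliminaries

## 3.1 The silent system

The *silent system* has the same arrivals, seeds, wiring and service randomness as the real one, but reports every packet as timed out. The two systems coincide until the first delivery of a packet within its time-out.

In the silent system, let $A_i(s)$ count the packets of source $i$ up to time $s$. Let $\tilde M_i(s)$ be the number sent through port $+1$ minus the number sent through port $-1$. Then $M_i=\omega_i\tilde M_i$ counts fast packets minus slow ones. Write $A=\sum_i A_i$ and $M=\sum_i M_i$.

For any rule, the family $(A_i,\tilde M_i)_{i\le n}$ is independent of $\omega$. For a distributed rule, its members are also i.i.d.

**Lemma 3.1.** *Let $0<\eta\le1$ and $x>0$. If $\Pi$ is a Poisson process of rate $r$ and $\chi_1,\chi_2,\ldots$ are independent unit exponentials, then*

$$P(\exists s:\ |\Pi(s)-rs|>\eta rs+x)\le2e^{-\eta x},\qquad P\Big(\exists k:\ \sum_{l\le k}\chi_l<(1-\eta)k-x\Big)\le e^{-\eta x}.$$

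**Proof:** We have $e^{\pm\eta}-1\le\pm\eta+\eta^2$ and $(1+\eta)^{-1}\le e^{-\eta+\eta^2}$. Hence $\exp\{\pm\eta(\Pi(s)-rs)-\eta^2rs\}$ and $\exp\{\eta((1-\eta)k-\sum_{l\le k}\chi_l)\}$ are supermartingales. Apply the maximal inequality. □

Let $V(s)$ be the total transmission time of the packets sent by time $s$ in the silent system. Draw the fast and slow transmission times from two separate i.i.d. sequences. There are $(A+M)/2$ fast packets and $(A-M)/2$ slow ones, so

$$V(s)\ge(1-\eta)\big(\bar\rho A(s)-hM(s)\big)-2\bar\rho x\quad\text{for all }s \tag{2}$$

on an event of probability at least $1-2e^{-\eta x}$. This event is independent of the arrivals, seeds and wiring.

## 3.2 From overload to collapse

One long transmission is enough to hold the real system in the silent regime.

**Lemma 3.2.** *Let $\delta,w>0$ and $0<t\le\infty$. Suppose that, with probability at least $p$,*

$$V(s)\ge(1+\delta)s-w\quad\text{for all finite }s\le t. \tag{3}$$

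*Then, with probability at least $p\,e^{-(N+w)/\rho_0}$, the real system has no acknowledgment up to time $t$ and satisfies $W(s)\ge\delta s$ for all finite $s\in(w,t]$.*

**Proof:** Suppose the first packet has mean transmission time $\rho_j$. With probability $e^{-(N+w)/\rho_j}$, add $N+w$ to its transmission time. Otherwise, replace that time by an independent exponential of mean $\rho_j$ conditioned to be below $N+w$. By lack of memory, the law of the system is unchanged. The silent routing decisions are unaffected.

With probability at least $p\,e^{-(N+w)/\rho_0}$, the original variables satisfy (3) and the addition takes place. Then, from the first arrival until time $t$, the silent workload is at least

$$N+w+V(s)-s\ge N+\delta s.$$

Every packet sent by time $t$ times out, so the real and silent systems agree on $[0,t]$. Finally, (3) shows that the first arrival has occurred by any time $s\in(w,t]$. □

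# 4 Two first consequences

## 4.1 The scheme of Borkar and Kumar

At a source with two ports, the scheme of [3] keeps delay estimates $X_+$ and $X_-$. The $(l+1)$-th truncated delay $\Delta$ observed on a port replaces its estimate $X$ by $(1-a(l))X+a(l)\Delta$. At its $(m+1)$-th observation overall, the source sets

$$q(m+1)=\Gamma\Big(q(m)+b(m)\big[q(m)(1-q(m))(X_--X_+)+\xi(m)\big]\Big). \tag{4}$$

Here $\Gamma$ projects onto $[0,1]$, and the $\xi(m)$ are i.i.d. uniform on $[-1,1]$. The noise is scaled by the stepsize, as in Sections 7 and 8 of [3]. The stepsizes are positive, nonincreasing and square summable, with $b(m)/a(m)\to0$. Port $+1$ is used with probability $(1-\epsilon)q+\epsilon/2$, for a fixed $\epsilon\in(0,1)$.

**Theorem 4.1.** *For every $n\ge1$ and every finite $N$, with positive probability this scheme never receives an acknowledgment and $\liminf_{t\to\infty} W(t)/t>0$.*

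**Proof:** Consider one source in the silent system. Let $g(l)$ be the distance of an estimate from $N$ after $l$ updates. For large $l$ we have $b(l)g(l)\le a(l)g(l)=g(l)-g(l+1)$. Hence $\sum_l b(l)g(l)<\infty$.

When (4) uses $b(m)$, each port has been updated $l\le m+1$ times, so $b(m)g(l)\le b(l-1)g(l-1)$ for large $l$. Time-outs occur in sending order, and each port is chosen with conditional probability at least $\epsilon/2$. The expected number of updates (4) made while a port's counter has any given value is therefore bounded. It follows that $\sum_m b(m)|X_--X_+|<\infty$ a.s. The series $\sum_m b(m)\xi(m)$ also converges a.s.

The increments in (4) before projection thus form a convergent series. If $m'>m$ and $q(m')>q(m)$, let $r\in[m,m')$ be the last index with $q(r)\le q(m)$. No upward projection occurs between $r$ and $m'$. So $q(m')-q(m)$ is at most the sum of the unprojected increments over that range. The same argument bounds decreases, and hence $q(m)$ converges.

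By the strong law for martingales, $M(s)/s$ converges a.s. Its limit is symmetric by (A5), so it is nonpositive with probability at least $1/2$. On that event, $\liminf V(s)/s\ge\bar\rho$. Thus (3) has positive probability for $t=\infty$, $\delta=(\bar\rho-1)/2$ and some $w$. Apply Lemma 3.2. □

This is consistent with equilibration of the truncated delays, which all equal $N$ on this event. One might hope to repair the scheme by making a source keep searching while it hears nothing. We next show that no such repair gives bounded mean delay.

## 4.2 Two sources

**Theorem 4.2.** *Let $n=2$, $\theta>3/4$ and $2<R<1/(2-2\theta)$. For every finite $N$ there is $c'>0$ such that every distributed rule satisfies*

$$EW(t)\ge c'\,t^{\,1-\ln2/\ln R}\quad\text{for all large }t.$$

**Proof:** Since $\rho_0=1-h(1-\theta)$, we have $\rho_0+h/(2R)>1$. Choose $\eta\in(0,1)$ with

$$1+\delta:=(1-\eta)^2\big(\rho_0+h/(2R)\big)>1,$$

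and choose $x\ge1$ with $e^{-\eta x}\le1/4$. Condition each source on the event that $|A_i(s)-s/2|\le\eta s/2+x$ for all $s$. Each event has probability at least $1/2$, and the two sources remain i.i.d.

There are $K\le1+\ln t/\ln R$ times $R^k$ in $[1,t]$. For each source, record at which of these times $\tilde M_i\ge0$. The two records are i.i.d. on a set of size $2^K$, so they agree with probability at least $2^{-K}$. Independently, $\omega_1=-\omega_2$ with probability $1/2$.

When both events occur, at every time $R^k\le t$ some source has $M_i\le0$. At least half of that source's packets have then been slow. The number of slow packets by any time $s\le t$ is therefore at least $(1-\eta)s/(4R)-x$.

Now $\bar\rho A-hM$ equals $\rho_0A$ plus $2h$ times the number of slow packets. So (2) gives (3) with a $w$ independent of $t$, and with probability at least $2^{-K}/16$. Lemma 3.2 completes the proof. □

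For example, take $\rho_0=1/2$ and $\rho_1=5$. The equilibrium has mean delay $1$, yet under every distributed rule the mean delay grows at least like $t^{1/7}$.

# 5 Lower bounds for many sources

The following two theorems are proved through the lemmas of this section.

**Theorem 5.1.** *There is $C$ such that the following holds for all $n\ge C$, every finite $N$ and every distributed rule. Put*

$$\alpha_n=Cn^2(\ln n)\,e^{-nI(\theta)},\qquad w=6\bar\rho n^3.$$

*For every $t>w$, with probability at least $\frac14e^{-(N+w)/\rho_0}(et)^{-\alpha_n}$, no acknowledgment arrives by time $t$ and $W(t)\ge t/n$. In particular, $EW(t)\ge c't^{1-\alpha_n}$, where $c'>0$ depends on neither $t$ nor the rule.*

**Theorem 5.2.** *There is $C$ such that, for all $n\ge C$ and every finite $N$, every coordinated rule satisfies*

$$\ln\sup_tEW(t)\ge\frac{e^{nI(\theta)}}{Cn}-C(N+n^3).$$

The doubly exponential bound therefore persists even for time-outs as long as $e^{nI(\theta)}/n^2$.

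## 5.1 A balancing inequality

A union bound controls $K$ coordinates of a random sum only while $K$ is below $e^{nI(u)}$. The next lemma applies to all $K$ and allows arbitrary dependence between coordinates.

**Lemma 5.1.** *Let $n\ge2$, and let $Y_1,\ldots,Y_n$ be i.i.d. in $[-1,1]^K$, with $Y_1$ and $-Y_1$ equal in law. For $0<u<1$,*

$$P\Big(\Big\|\sum_{i=1}^nY_i\Big\|_\infty\le un+4\Big)\ge\exp\big(-Kn(\ln n)e^{-nI(u)}\big).$$

**Proof:** Let $m=\lfloor n/2\rfloor$ and $S_j=\sum_{l\le j}(Y_{2l-1}-Y_{2l})$. By symmetry, and allowing for one unpaired vector, it suffices to bound the probability that $\|S_m\|_\infty\le un+3$.

Divide $[-1,1]$ into $n$ intervals of length $2/n$. Define the set of frozen coordinates by

$$F_j=\{k:\ |S_l(k)|\ge un\text{ for some }l\le j\}.$$

Let $H_j$ be the event that $Y_{2j-1}(k)$ and $Y_{2j}(k)$ lie in the same interval for every $k\in F_{j-1}$. Two i.i.d. variables with $L$ possible values agree with probability at least $1/L$. So the conditional probability $\pi_j$ of $H_j$, given the earlier pairs, is at least $n^{-|F_{j-1}|}$.

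On $H=\bigcap_{j\le m}H_j$, a coordinate has absolute value at most $un+2$ when it freezes. It then moves by at most $2/n$ per step. Thus $H$ implies $\|S_m\|_\infty\le un+3$.

Let $Q$ be the probability measure with density $1_H/\prod_j\pi_j$. Under $Q$, each successive pair is drawn conditionally on $H_j$. Given the earlier pairs and the common list of intervals, the vectors $Y_{2j-1}$ and $Y_{2j}$ are i.i.d. Let $y$ be their conditional mean in coordinate $k$. By convexity of the exponential, the conditional expectation of $\exp\{\lambda(Y_{2j-1}(k)-Y_{2j}(k))\}$ is at most

$$(\cosh\lambda+y\sinh\lambda)(\cosh\lambda-y\sinh\lambda)\le\cosh^2\lambda.$$

Hence $e^{\pm\lambda S_j(k)}/\cosh^{2j}\lambda$ are supermartingales under $Q$. The maximal inequality gives

$$Q(k\in F_m)\le2\inf_{\lambda\ge0}e^{-\lambda un}\cosh^n\lambda=2e^{-nI(u)}.$$

By Jensen's inequality,

$$P(H)=E_Q\prod_{j\le m}\pi_j\ge\exp\big(-m(\ln n)E_Q|F_m|\big)\ge\exp\big(-Kn(\ln n)e^{-nI(u)}\big).\qquad\square$$

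## 5.2 Silent sources stay balanced

Let $\mathcal B(u,t)$ be the event that, in the silent system,

$$|A(s)-s|\le s/n+n^3\quad\text{and}\quad|M(s)|\le(u+8/n)s+3n^3\qquad\text{for all }s\le t.$$

**Lemma 5.2.** *Let $n\ge3$, $0<u<1$ and $t\ge1$.*

*(i) For a distributed rule, $P(\mathcal B(u,t))\ge\frac12(et)^{-\alpha(u)}$, where $\alpha(u)=2n^2(\ln n)e^{-nI(u)}$.*

*(ii) For a coordinated rule, $P(\mathcal B(u,t))\ge\frac14$ whenever $\ln(et)\le e^{nI(u)}/(16n)$.*

**Proof:** Let $G_i$ be the event that $|A_i(s)-s/n|\le s/n^2+n^2$ for all $s$, and let $G=\bigcap_iG_i$. Lemma 3.1 gives $P(G)\ge1-2ne^{-n}\ge1/2$. On $G$ the required bound for $A$ holds.

There are $K\le2n\ln(et)$ times $t_k=(1+1/n)^k$ in $[1,t]$. Let $Y_i(k)$ be the point of $[-1,1]$ nearest to $nM_i(t_k)/t_k$. Since $|M_i|\le A_i$, on $G$ we have

$$|M_i(t_k)-t_kY_i(k)/n|\le t_k/n^2+n^2.$$

Suppose also that $\|\sum_iY_i\|_\infty\le un+4$. Then $|M(t_k)|\le(u+5/n)t_k+n^3$. For $t_k\le s<t_{k+1}$,

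$$|M(s)-M(t_k)|\le A(s)-A(t_k)\le3s/n+2n^3.$$

For $s<1$, we have $|M(s)|\le A(1)\le3n^3$. So $\mathcal B(u,t)$ holds.

For a distributed rule, the vectors $Y_i$ are i.i.d. and symmetric conditionally on $G$. Lemma 5.1 gives (i).

For a coordinated rule, condition on all the $\tilde M_i$. Then $\sum_iY_i(k)$ is a sum of independent signs with coefficients in $[-1,1]$. Its absolute value exceeds $un$ with probability at most $2e^{-nI(u)}$. Since $2Ke^{-nI(u)}\le1/4$, a union bound gives (ii). □

**Proof of Theorems 5.1 and 5.2:** Take $u=\theta-C_1/n$, where $C_1=8+(\bar\rho+4)/h$ and $n$ is large enough that $u>0$. By convexity, $nI(u)\ge nI(\theta)-C_1I'(\theta)$.

On $\mathcal B(u,t)$, the identity $\bar\rho-h\theta=1$ gives

$$\bar\rho A(s)-hM(s)\ge(1+4/n)s-(\bar\rho+3h)n^3,\qquad s\le t.$$

Use (2) with $\eta=1/n$ and $x=n^2$. It holds on an independent event of probability at least $1/2$. On the intersection,

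$$V(s)\ge(1+1/n)s-6\bar\rho n^3,\qquad s\le t.$$

Theorem 5.1 follows from Lemmas 3.2 and 5.2(i).

For Theorem 5.2, choose $t$ with $\ln(et)=e^{nI(u)}/(16n)$. This $t$ exceeds $w$ for large $n$. Lemmas 3.2 and 5.2(ii) give $EW(t)\ge e^{-(N+w)/\rho_0}\,t/(8n)$, as required. □

**Remark:** The small factor $e^{-(N+w)/\rho_0}$ pays only for the first long transmission. If the channel instead starts with work $N+w$, as after an outage, this factor disappears. Then, with probability at least $1/8$, even a coordinated rule hears nothing for a doubly exponential time.

**Remark:** The proof produces delays of at least $N+s/n$ at time $s$, and $N$ is arbitrary. The growth bound of Theorem 5.1 therefore also holds for time-dependent time-outs $N(s)$ with $\sup_s(N(s)-s/n)<\infty$.

# 6 Algorithms that match the lower bounds

In a *probing rule*, each source holds a default port. Each packet is independently declared a probe with probability $1/n$. A probe uses a port chosen by a fair coin, and the other packets use the default.

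Let $\tau$ be the first time after which all defaults are always fast. After $\tau$, the routing probabilities are the Wardrop equilibrium perturbed by $\epsilon$-probing as in [3], with $\epsilon=1/n$.

In this section and the next, attach an independent unit exponential to each packet, and multiply it by $\rho_0$ or $\rho_1$ to obtain the transmission time. Let $U(s)$ be the sum of these exponentials over the arrivals up to $s$. Put $\Xi=\sup_s(U(s)-2s)$. The Pollaczek–Khinchine formula gives $E\Xi=1$.

**Lemma 6.1.** *For $n\ge C$, every probing rule satisfies $EW(t)\le C+2\rho_1E\min(t,\tau)$.*

**Proof:** Let $W^\circ$ be the workload obtained from the same arrivals, probes, coins and exponentials when all defaults are always fast. It is that of an initially empty M/G/1 queue with load $\rho_0+h/n\le(1+\rho_0)/2$. Hence $EW^\circ(t)\le C$.

The transmission times in the two systems agree after $\tau$. Therefore

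$$W(t)\le W^\circ(t)+\rho_1U(\min(t,\tau))\le W^\circ(t)+\rho_1\Xi+2\rho_1\min(t,\tau).\qquad\square$$

## 6.1 The search scheme

Let $T_k=n^k$. For $k\ge n$, *phase $k$* is the interval $[T_k,T_{k+1})$, and it has a trial word $z(k)\in\{-1,1\}^n$. Before $T_n$ all defaults are $+1$. At time $T_k$, source $i$ sets its default for the phase as follows.

**Step 1:** If at least $k^2$ of its probes have been acknowledged, it takes the port used by the majority of the first $k^2$ of them, with ties going to $+1$.

**Step 2:** Otherwise it takes $z_i(k)$.

In the *random version*, the $z_i(k)$ are private fair coins, so the rule is distributed. In the *coded version*, the words run cyclically through a fixed list, chosen below. This version needs identities but no pooling of observations.

**Theorem 6.1.** *For all $n\ge n_0(\rho_0,\rho_1,N)$ and every wiring, both versions have $\tau<\infty$ a.s. Moreover:*

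*(i) The random version has $EW(t)=O(t^{1-\beta_n})$ as $t\to\infty$, where $\beta_n=e^{-nI(\theta)}/(Cn\ln n)$.*

*(ii) The coded version has $\ln\sup_tEW(t)\le Cn^2(\ln n)e^{nI(\theta)}$.*

## 6.2 The analysis of the search scheme

Call a word $z$ *good* if $\sum_i\omega_iz_i\ge\theta n+C_2$, where $C_2=1+(4\rho_1+4)/h$. For large $n$, the word $\omega$ is good. Let $B_k$ be the event that at least one of the following occurs.

**(a)** Some source eventually has $k^2$ acknowledged probes, and at least half of the first $k^2$ are slow.

**(b)** The defaults in phase $k$ form a good word, but some source has fewer than $(k+1)^2$ acknowledged probes at time $T_{k+1}$.

**Lemma 6.2.** *$P(B_k)\le n^{-2k}$ for $k\ge n\ge n_0(\rho_0,\rho_1,N)$.*

**Proof:** A probe that finds work $x$ in the channel is acknowledged with probability $p_j=1-e^{-(N-x)^+/\rho_j}$, where $j=0$ for a fast probe and $j=1$ for a slow one. We have $p_0\ge rp_1$, where

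$$r=\inf_{0<y\le N}\frac{1-e^{-y/\rho_0}}{1-e^{-y/\rho_1}}>1.$$

Put $\zeta=2\sqrt r/(1+r)<1$. Reveal the packets and their transmission times in sending order, which under FIFO is also the order of acknowledgment. Let $\nu_0$ and $\nu_1$ count one source's successful fast and slow probes.

At a probe of this source, the expected relative change of $r^{(\nu_1-\nu_0)/2}\zeta^{-(\nu_0+\nu_1)}$ is $(r-1)(p_1-p_0/r)/4\le0$. This quantity is therefore a supermartingale. By the maximal inequality, (a) has probability at most $n\zeta^{k^2}$.

For (b), condition on the history at $T_k$ and suppose the defaults form a good word. The input during the phase is compound Poisson, with load at most

$$\bar\rho-h\big(\theta+(C_2-1)/n\big)=1-(4\rho_1+4)/n.$$

The phase has length between $nT_k/2$ and $nT_k$. Its length thus exceeds its expected input by at least $(2\rho_1+2)T_k$.

For $0\le\lambda\le1/(2\rho_1)$, the logarithmic moment generating function of the centered input is at most $2nT_k\rho_1^2\lambda^2$. So the input exceeds its mean by more than $T_k$ with probability at most $e^{-cT_k/n}$. Also, outside an event of unconditional probability $e^{-cT_k}$, we have $W(T_k)\le\rho_1U(T_k)\le2\rho_1T_k$. Apart from these two events, the channel is idle for at least $T_k$ time units during the phase.

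Let $\nu$ count the probes of a given source that arrive in this phase, find the channel idle, and have transmission time at most $N$. Its compensator $\Lambda$ is at least $p/n^2$ times the idle time, where $p=1-e^{-N/\rho_1}$. The process $\exp\{-\nu+(1-e^{-1})\Lambda\}$ is a supermartingale. Hence, at the end of the phase,

$$P\big(\nu\le(k+1)^2,\ \Lambda\ge pT_k/n^2\big)\le\exp\{(k+1)^2-pT_k/(2n^2)\}.$$

All these probes, except possibly the last, are acknowledged within the phase. Altogether,

$$P(B_k)\le n\zeta^{k^2}+2e^{-cT_k/n}+n\exp\{(k+1)^2-pT_k/(2n^2)\}.$$

This is at most $n^{-2k}$ for $k\ge n\ge n_0$. □

**Proof of Theorem 6.1:** Let $J$ be the least $j\ge n$ such that no $B_k$ with $k\ge j$ occurs. Lemma 6.2 gives $P(J>k)\le2n^{-2k}$ for $k\ge n$, and hence $En^J\le2n^n$.

Suppose $k\ge J$ and $z(k)$ is good. Each default in phase $k$ is either fast or equal to $z_i(k)$, so the defaults form a good word. Every source then uses Step 1 in phase $k+1$ and chooses its fast port. By induction, the same is true in all later phases. Thus

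$$k\ge J\text{ and }z(k)\text{ good}\quad\Longrightarrow\quad\tau\le T_{k+1}. \tag{5}$$

Let $\pi$ be the probability that a uniform word is good. Apply the standard bound $2^{-n}\binom nj\ge e^{-nI(2j/n-1)}/(n+1)$ to the least $j$ with $2j-n\ge\theta n+C_2$. This gives $\pi\ge e^{-nI(\theta)}/(Cn)$.

For the random version, apply (5) to phases $k,\ldots,2k-1$:

$$P(\tau>T_{2k})\le P(J>k)+(1-\pi)^k\le3e^{-\pi k}.$$

So $P(\tau>t)=O(t^{-\pi/(2\ln n)})$, and Lemma 6.1 gives (i).

For the coded version, draw $L=\lceil n/\pi\rceil$ independent uniform words. The probability that some wiring has no good word among them is at most $2^ne^{-n}<1$. Fix a list that contains a good word for every wiring. Then (5) gives $\tau\le T_{J+L}$, so $E\tau\le2n^{n+L}$. Lemma 6.1 gives (ii). □

**Corollary 6.1.** *Fix $\rho_0,\rho_1$ and a finite $N$. Let $\gamma_n$ be the supremum of the $\gamma$ for which some distributed rule has $EW(t)=O(t^{1-\gamma})$. Let $W_n^*$ be the infimum of $\sup_tEW(t)$ over coordinated rules. As $n\to\infty$,*

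$$\ln(1/\gamma_n)=nI(\theta)+O(\ln n),\qquad\ln\ln W_n^*=nI(\theta)+O(\ln n).$$

**Proof:** Combine Theorems 5.1, 5.2 and 6.1. □

# 7 Routing without time-outs

We now show that the time-out is responsible for these bounds. If every acknowledgment is used, however late it arrives, the same network is easy to control.

**Theorem 7.1.** *If $N=\infty$ and $n\ge C$, there is a distributed probing rule with $\sup_tEW(t)\le Cn^6$ for every wiring.*

**Proof:** Give a probe sent through port $\sigma$ the score $Z=\sigma(d-d')$. Here $d$ is its delivery time, and $d'$ is that of the same source's preceding packet, or $0$ if there is none. The default is $-1$ when the sum of the scores received so far is positive, and $+1$ otherwise.

Write $d-d'=G+S$, where $S$ is the probe's own transmission time. Under FIFO, $G$ is determined by its arrival time and the earlier packets, so it does not depend on its coin. The conditional mean of $\omega_iZ$ is therefore

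$$\tfrac12(G+\rho_0)-\tfrac12(G+\rho_1)=-h.$$

The quantity $G$ is at most the gap between the two packets' arrivals plus the work arriving in that gap. The gap is exponential with mean $n$, so $\|Z\|_6\le Cn$.

The variables $\omega_iZ_l+h$, indexed by the probes of source $i$, are martingale differences. By the Burkholder and Minkowski inequalities, the sum of the first $m$ has $L^6$ norm at most $Cn\sqrt m$. Hence

$$P\Big(\omega_i\sum_{l\le m}Z_l\ge0\Big)\le Cn^6m^{-3}.$$

Let $m_*$ be the least index from which these signed sums are negative for all sources. Then $P(m_*>m)\le Cn^7m^{-2}$, so $Em_*\le Cn^{7/2}$.

Each source's probes form a Poisson process of rate $n^{-2}$. Thus, for every $m$, all sources have sent $m$ probes by time $2n^2m+\Xi'$. Here $\Xi'$ is the sum of the maxima of $n$ random walks with increments distributed as $n^2(\chi_1-2)$, so $E\Xi'\le Cn^3$. A packet sent by time $s$ is delivered by time

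$$s+\rho_1U(s)\le(1+2\rho_1)s+\rho_1\Xi.$$

It follows that $E\tau\le Cn^{11/2}$. Apply Lemma 6.1. □

# 8 Wireline networks

The obstruction does not require a shared channel or route-dependent transmission times. Consider a fixed, initially empty network of FIFO links with unlimited buffers. Link $\ell$ has exponential service of rate $\mu_\ell$.

There are finitely many traffic classes. Each has two paths and $n$ sources of rate $1/n$. The ports of each source are wired to its two paths in an independent, uniformly random order, and feedback is as in (A4). We assume the network is feedforward: the links can be numbered so that every path visits them in increasing order.

Define the *even-split rates* recursively. Every path starts with rate $1/2$. If the paths entering link $\ell$ have total rate $r_\ell$, each of their rates is multiplied by $\min(1,\mu_\ell/r_\ell)$ on leaving it. Call the link *overloaded* if $r_\ell>\mu_\ell$.

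**Theorem 8.1.** *Suppose every path contains an overloaded link. There is $c>0$, depending only on the network, such that the following holds for all large $n$, every finite $N$ and every distributed rule. The expected number of packets in the network at time $t$ is at least $c't^{1-e^{-cn}}$ for some $c'>0$ and all large $t$.*

**Proof:** We work in the silent system, with a small $\eta>0$ and $n\ge9/\eta$. Say that a counting process $X$ *tracks* rate $r$ if

$$|X(s)-rs|\le C\eta s+B\quad\text{for all }s\le t.$$

In this proof, $C$ depends only on the network. The constant $B$ may also depend on $n,N,\eta$, but not on $t$.

Apply Lemma 5.2(i), with $u=\eta$, to each of the $\kappa$ independent classes. With probability at least $2^{-\kappa}(et)^{-\kappa\alpha(\eta)}$, the input of every path tracks rate $1/2$.

Drive link $\ell$ by an independent Poisson process $\Pi_\ell$ of potential departures. For a constant $t_\ell$ chosen below, require that

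$$\Pi_\ell(t_\ell)=0,\qquad|\Pi_\ell(t_\ell+s)-\mu_\ell s|\le\eta s+x\quad\text{for all }s\ge0. \tag{6}$$

By Lemma 3.1, a sufficiently large $x$, independent of $t_\ell$, gives this event probability at least $e^{-\mu_\ell t_\ell}/2$. On it, $\Pi_\ell$ tracks rate $\mu_\ell$.

We proceed through the links in order. Suppose that each path's input to link $\ell$ tracks its even-split rate. If $A_\ell$ is the total input, the number of departures is

$$D_\ell(s)=\inf_{0\le v\le s}\{A_\ell(v)+\Pi_\ell(s)-\Pi_\ell(v)\},$$

which tracks $\min(r_\ell,\mu_\ell)$. Under FIFO, the departed packets are exactly those that arrived by some time $v\le s$ with $A_\ell(v)=D_\ell(s)$. Consequently

$$|v-s\min(1,\mu_\ell/r_\ell)|\le C\eta s+B.$$

Each path's output therefore tracks its even-split rate.

The constants $C$ in this induction depend on neither $\eta$ nor the $t_\ell$. We may thus fix $\eta$ in advance so that, at every overloaded link,

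$$A_\ell(s)\ge(\mu_\ell+2\eta)s-B_\ell,\qquad s\le t.$$

The constant $B_\ell$ involves only the choices made at earlier links. Choose $t_\ell$ with $\mu_\ell(t_\ell-N)>B_\ell+x$. At the other links take $t_\ell=0$.

Consider a packet that reaches an overloaded link at time $s\le t$. If $s+N\le t_\ell$, there is no departure by time $s+N$. Otherwise (6) gives

$$\Pi_\ell(s+N)\le(\mu_\ell+\eta)(s+N-t_\ell)+x<A_\ell(s).$$

In both cases the packet stays there for longer than $N$. Every path contains such a link, so no acknowledgment arrives by time $t$. The real and silent systems therefore agree up to that time.

An overloaded link then holds at least $\eta t-B_\ell-x$ packets. The events (6) have joint probability bounded below independently of $t$. Finally, $\kappa\alpha(\eta)\le e^{-cn}$ for large $n$, with $c=I(\eta)/2$. □

**Example:** Take $m\ge3$ links of common rate $\mu$, with $1<\mu<m/2$, and $m$ classes. Class $j$ has a short path consisting of link $j$, and a long path consisting of all the other links in order. Using only short paths is a Wardrop equilibrium. It puts load $1/\mu$ on every link, which can be made arbitrarily small by taking $m$ and $\mu$ large.

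Under the even split, $r_1=m/2>\mu$. Suppose links $1,\ldots,\ell$ are overloaded, with $\ell<m$, and put $f_j=\mu/r_j<1$. Link $\ell$ has output rate $\mu$. All of it enters link $\ell+1$ except the short path of class $\ell$ and the long path of class $\ell+1$. These have rates $f_\ell/2$ and $f_1\cdots f_\ell/2$.

They are replaced by the short path of class $\ell+1$ and the long path of class $\ell$, which have the larger rates $1/2$ and $f_1\cdots f_{\ell-1}/2$. So $r_{\ell+1}>\mu$. Every link is overloaded, and Theorem 8.1 applies.

# 9 Concluding remarks

In the networks studied here, equilibration of truncated delays cannot be strengthened to a bound on the true mean delay by changing the distributed algorithm or lengthening the time-out. For the shared channel, one constant $I(\theta)$ determines both the best growth rate for distributed rules and the best peak delay for coordinated ones. Using late acknowledgments removes both obstructions.

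The lower bounds depend on FIFO service, unlimited buffers, arrivals that cannot be refused, and the absence of reports from inside the network. They do not cover mechanisms that discard stale packets or throttle the sources. We have not determined the polynomial factors in $\gamma_n$ and $\ln W_n^*$, or the exact exponent for wireline networks.

# References

[1] S. Alpern and S. Gal, *The Theory of Search Games and Rendezvous*, Kluwer, Boston, 2003.

[2] J. Beck, "An algorithmic approach to the Lovász local lemma. I," *Random Structures and Algorithms*, vol. 2, pp. 343–365, 1991.

[3] V. S. Borkar and P. R. Kumar, "Dynamic Cesaro-Wardrop equilibration in networks," *IEEE Transactions on Automatic Control*, vol. 48, pp. 382–396, 2003.

[4] J. Coleman, E. Kranakis, D. Krizanc and O. Morales-Ponce, "Line search for an oblivious moving target," arXiv:2211.03686, 2022.

[5] D. Freund, T. Lykouris and W. Weng, "Efficient decentralized multi-agent learning in asymmetric bipartite queueing systems," *Operations Research*, vol. 72, 2024.

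[6] D. Freund, T. Lykouris and W. Weng, "The transient cost of learning in queueing systems," arXiv:2308.07817, 2023, revised 2025.

[7] J. Gaitonde and É. Tardos, "Stability and learning in strategic queuing systems," arXiv:2003.07009, 2020.

[8] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[9] V. Jacobson, "Congestion avoidance and control," *Proc. ACM SIGCOMM*, pp. 314–329, 1988.

[10] R. Jain, "Divergence of timeout algorithms for packet retransmissions," arXiv:cs/9809097.

[11] D. J. Kleitman and J. Spencer, "Families of k-independent sets," *Discrete Mathematics*, vol. 6, pp. 255–262, 1973.

[12] S. Krishnasamy, R. Sen, R. Johari and S. Shakkottai, "Learning unknown service rates in queues: A multiarmed bandit approach," *Operations Research*, vol. 69, pp. 315–330, 2021.

[13] F. Sentenac, E. Boursier and V. Perchet, "Decentralized learning in online queuing systems," *Advances in Neural Information Processing Systems*, vol. 34, 2021.

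[14] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *Journal of the American Statistical Association*, vol. 62, pp. 626–633, 1967.
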